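# A Direct Proof of the Memory Event-Triggered $\mathscr H_\infty$ Design Theorem for Interval Type-2 Fuzzy Systems under Explicit Fading and Triggering Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kong and Wang gave matrix inequalities for the mean-square exponential stability and $\mathscr H_\infty$ performance of interval type-2 (IT2) fuzzy systems under memory event-triggered output feedback over a fading channel. This paper derives their main theorem from one quadratic identity and one scalar inequality, with the same matrix inequalities, gains and performance level. Two assumptions needed by the original proof are made explicit. The fading gain must have its prescribed mean and variance conditionally on the state and the rule weights. The trigger parameter must satisfy $\nu>1$, which is weaker than the original requirement. Scalar examples show that the theorem is false if either assumption is dropped. The same identity gives the membership-function-dependent (MFD) theorem, provided that its slack matrices $M$ are positive semidefinite and that the gains share a common denominator or the controller is modified.

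**Index Terms.** Interval type-2 fuzzy systems, dynamic event triggering, fading channel, memory output feedback.

## I. Introduction

IT2 fuzzy models describe an uncertain nonlinear plant as a convex combination of linear plants with imperfectly known weights. Design conditions can be imposed rule by rule, or relaxed by using bounds on the weights, as in Lam et al. [2]. In networked control, Girard [3] introduced triggering rules with an internal dynamic variable and analysed them by adding that variable to a Lyapunov function. Zhang and Li [4] observed, in a robust control setting, that such a rule can be certified by the same condition as a static one.

Kong and Wang [1] combined IT2 models and dynamic triggering with memory feedback, fading and actuator failure. Their Theorem 1 is the basic design result, and their Theorem 2 is its MFD relaxation. The proof of Theorem 1 expands the closed loop into mean and variance matrices and adds a multiple of the triggering inequality. It then applies a matrix decoupling lemma, a congruence and a Schur complement. It also needs a lemma on the nonnegativity of the internal variable. The companion paper [5] uses similar matrix manipulations. I know of no other proof of the theorems of [1].

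A different view of matrix inequalities is due to de Oliveira and Skelton [6], who interpret slack variables as Lagrange multipliers for the system equations. Such multipliers are used for discrete-time dynamic triggering in [7]. The present proof applies this idea to the inequality of [1], whose structure resembles the output-feedback conditions of [8]. The contributions are as follows.

(1) Theorem 1 of [1] is proved without auxiliary lemmas or matrix transformations, under the conditional-moment assumption and $\nu>1$. The inequality is evaluated on a vector formed from the mean of the next state, its fluctuation and the local control. All slack terms then cancel.

(2) Under the same assumptions, the same evaluation proves a corrected form of the MFD theorem.

(3) Examples show that both theorems of [1] are false if read without additional hypotheses.

**Notations.** For $P>0$, write $|x|_P^2=x^TPx$. The Euclidean norm is $|x|$, and $r_+=\max\{r,0\}$. The operator $\mathrm{col}$ stacks its arguments, and $\star$ marks symmetric blocks. For weights $m_i$ and matrices $X_i$, write $X(m)=\sum_i m_iX_i$. The argument $t$ is often omitted.

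## II. Model Description and Problem Formulation

### A. IT2 Fuzzy Plant

The plant is

$$
\begin{aligned}
x(t+1)&=A(m)x+\alpha_fB_u(m)u+B_d(m)d,\\
y&=C_y(m)x,\qquad z=C_z(m)x,
\end{aligned}\tag{1}
$$

where $\alpha_f\in[0,1]$ is the actuator failure parameter. The plant weights $m_i(t)$ are nonnegative and sum to one, as do the controller weights $n_j(t)$ below. For a memory length $\kappa\ge1$, put $\tilde x(t)=\mathrm{col}(x(t-\kappa+1),\dots,x(t))$, and define $\tilde y$ likewise. Let $H=[0\ \ I]$, so that $x=H\tilde x$.

### B. Triggering Mechanism and Fading Channel

Let $\tau(t)$ be the latest release time not exceeding $t$, with $\tau(0)=0$. The packet error is $\tilde\varepsilon(t)=\tilde y(t)-\tilde y(\tau(t))$. Given $\Omega>0$, $\rho,\mu\in(0,1)$, $\nu>0$, $\tilde\varrho=[\varrho_\kappa I\ \cdots\ \varrho_1I]$ and $\varpi(0)\ge0$, set

$$
q=\rho|y|_\Omega^2-|\tilde\varrho\tilde\varepsilon|_\Omega^2,\qquad
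\varpi(t+1)=\mu\varpi(t)+q(t).\tag{2}
$$

A packet is released when $\varpi/\nu+q$, computed with the previous packet, is nonpositive. A release resets $\tilde\varepsilon$ to zero, so that $q\ge0$. At all other times $\varpi/\nu+q>0$. In both cases,

$$
\varpi_+/\nu+q\ge0.\tag{3}
$$

At time $t$, the channel multiplies the packet by a random gain $\xi_t$ with mean $\bar\xi$ and variance $\xi^*=\sigma^2$.

### C. Controller and Closed-Loop System

Put $p=\mathrm{col}(\tilde x,\tilde\varepsilon)$, $Y_k=[I_\kappa\otimes C_{yk}\ \ -I]$ and $K_j=[K_j^{(\kappa)}\ \cdots\ K_j^{(1)}]$. The control is $u=\xi_tv$, where

$$
v=\sum_jn_jK_jY(m)p.\tag{4}
$$

Let $\mathcal A_i$ be the matrix that maps $\mathrm{col}(x_1,\dots,x_\kappa)$ to $\mathrm{col}(x_2,\dots,x_\kappa,A_ix_\kappa)$. Put $\mathcal B_i=\alpha_fH^TB_{ui}$ and $\mathcal D_i=H^TB_{di}$. The closed loop [1, (21)] is then

$$
\tilde x(t+1)=\mathcal A(m)\tilde x+\xi_t\mathcal B(m)v+\mathcal D(m)d.\tag{5}
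$$

**Definition 1.** System (5) is *mean-square exponentially stable with rate $\beta\in(0,1)$* if there is a constant $C$ such that, for $d=0$,

$$
\mathbb E|\tilde x(t)|^2\le C\beta^t\,\mathbb E\{|\tilde x(0)|^2+\varpi(0)\}.\tag{6}
$$

It has *$\mathscr H_\infty$ performance $\gamma$* if, for $\tilde x(0)=0$, $\varpi(0)=0$ and every nonzero $d\in\ell_2$,

$$
\mathbb E\sum_{t\ge0}|z(t)|^2<\gamma^2\sum_{t\ge0}|d(t)|^2.\tag{7}
$$

This is the definition of [1], with $\varpi$ counted in the initial state, as it is in the Lyapunov function used there.

**Assumption 1.** There is a filtration $(\mathcal F_t)$ to which $p,\varpi,d,m,n$ are adapted, such that

$$
\mathbb E\{\xi_t\mid\mathcal F_t\}=\bar\xi,\qquad
\mathbb E\{(\xi_t-\bar\xi)^2\mid\mathcal F_t\}=\sigma^2.
$$

**Assumption 2.** $\nu>1$.

**Remark 1.** These assumptions are not listed in [1, Theorem 1], but each corresponds to a step of its proof.

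Assumption 1 is used below only for the moment identity that [1] asserts as its equation (27). Hence every setting in which that equation is valid is covered. The assumption holds if $\sigma=0$, or if an independent gain is drawn at each step after the weights are fixed. It can fail if the gain is held between releases, or if $n$ depends on the current gain. The model description in [1] has both features, and Examples 1 and 2 show that each can make the theorem false.

Assumption 2 follows from the condition $\nu\mu\ge1$ of [1, Lemma 1], which the original proof relies on to form $\sqrt{\varpi}$ in [1, (37)].

## III. Main Results

Fix $\hslash\in(0,1)$, a scalar $\theta$ and matrices $E,F$. The design variables are $\gamma,\delta>0$, $P>0$, $\Omega>0$, symmetric matrices $\zeta_j$, and $\eta_j=[\eta_j^{(\kappa)}\ \cdots\ \eta_j^{(1)}]$. Put

$$
\lambda=1-\hslash,\quad c=\tfrac1\nu+\delta,\quad
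G_i=\alpha_f\,\mathrm{col}(E,F)B_{ui},\quad R_{ij}=P\mathcal B_i-G_i\zeta_j,
$$

$$
\Phi_{ik}=\mathrm{diag}\left\{-\lambda P+H^T\big(c\rho\,C_{yk}^T\Omega C_{yk}+C_{zi}^TC_{zi}\big)H,\ \ -c\,\tilde\varrho^T\Omega\tilde\varrho\right\}.
$$

In this notation, the matrix of [1, (25)] is

$$
\Psi_{ijk}=\begin{bmatrix}
\Phi_{ik}&\star&\star&\star&\star&\star\\
0&-\gamma^2I&\star&\star&\star&\star\\
0&0&\frac{\mu+\delta-\lambda}{\nu}&\star&\star&\star\\
P[\mathcal A_i\ \ 0]+\bar\xi G_i\eta_jY_k&P\mathcal D_i&0&-P&\star&\star\\
\sigma G_i\eta_jY_k&0&0&0&-P&\star\\
\theta\eta_jY_k&0&0&\bar\xi R_{ij}^T&\sigma R_{ij}^T&-2\theta\zeta_j
\end{bmatrix}.\tag{8}
$$

As printed in [1], the error columns of this matrix carry a factor $C_{yk}$ that is absent from the closed loop, although [1, (33)] requires the two to agree. The convention of the closed loop is followed here. The proofs never use the form of $Y_k$, so they also cover the convention in which both carry the factor.

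**Theorem 1.** *Let Assumptions 1 and 2 hold, and suppose that $\Psi_{ijk}<0$ for all $i,j,k$. With the gains $K_j=\zeta_j^{-1}\eta_j$, system (5) has $\mathscr H_\infty$ performance $\gamma$ and is mean-square exponentially stable with rate $\beta=\max\{\lambda,1/\nu\}$. If $\nu\mu\ge1$, this is the rate $1-\hslash$ obtained in [1].*

**Proof.** The last diagonal block of (8) shows that $\zeta_j$ is invertible. The third shows that $\mu<\lambda$, which also gives the final assertion.

For any $f=\mathrm{col}(p,d,0,a,b,s)$, multiplying out (8) gives

$$
\begin{aligned}
f^T\Psi_{ijk}f={}&p^T\Phi_{ik}p-\gamma^2|d|^2\\
&+2a^TP(\mathcal A_i\tilde x+\bar\xi\mathcal B_is+\mathcal D_id)-|a|_P^2\\
&+2b^TP(\sigma\mathcal B_is)-|b|_P^2\\
&+2\big(\theta s+G_i^T(\bar\xi a+\sigma b)\big)^T(\eta_jY_kp-\zeta_js).
\end{aligned}\tag{9}
$$

Fix $t$ and choose

$$
a=\mathcal A(m)\tilde x+\bar\xi\mathcal B(m)v+\mathcal D(m)d,\qquad
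b=\sigma\mathcal B(m)v,\qquad s=s_j=K_jY(m)p.
$$

Multiply (9) by $m_in_jm_k$ and sum over $i,j,k$. The total is nonpositive, and the lines of (9) contribute as follows.

- The last line vanishes on summing over $k$, because $\zeta_js_j=\eta_jY(m)p$.
- The second and third lines sum to $|a|_P^2$ and $|b|_P^2$, because $\sum_jn_js_j=v$.
- The first line sums to at least $-\lambda|\tilde x|_P^2+cq+|z|^2-\gamma^2|d|^2$, by convexity of $|\cdot|_\Omega^2$ and $|\cdot|^2$.

Therefore

$$
|a|_P^2+|b|_P^2+cq+|z|^2\le\lambda|\tilde x|_P^2+\gamma^2|d|^2.\tag{10}
$$

The number $\beta\varpi_++q$ is nonnegative by (3). It is also at least $\mu\varpi+q$, since $\beta\ge\mu$. Hence

$$
\varpi_+(t+1)\le\beta\varpi_+(t)+q(t).\tag{11}
$$

Since $\tilde x(t+1)=a+(\xi_t-\bar\xi)\mathcal B(m)v$, Assumption 1 gives

$$
\mathbb E|\tilde x(t+1)|_P^2=\mathbb E\{|a|_P^2+|b|_P^2\}.\tag{12}
$$

Put $V=|\tilde x|_P^2+c\varpi_+\ge0$. Add $c$ times (11) to (10), so that $q$ cancels, and take expectations. By (12),

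$$
\mathbb EV(t+1)+\mathbb E|z(t)|^2\le\beta\,\mathbb EV(t)+\gamma^2|d(t)|^2,\tag{13}
$$

where $\beta<1$ by Assumption 2.

For $d=0$, this gives $\mathbb EV(t)\le\beta^t\,\mathbb EV(0)$, and (6) follows because $P>0$. For $V(0)=0$, summing (13) gives $\mathbb E\sum|z|^2\le\gamma^2\sum|d|^2$. The finitely many strict matrix inequalities remain valid for a slightly smaller $\gamma$, so (7) follows. $\square$

The MFD conditions use bounds on the products $w_{ijk}=m_in_jm_k$. Let $r$ index the corners of the cells that partition the premise space, and let $\ell$ index the sub-footprints of uncertainty. Both index sets are finite. As in the argument of [1], the constants $\underline o_{ijkr\ell}$ and $\bar o_{ijkr\ell}$ are required to have the following property. At each time there are an index $\ell$ and convex weights $\pi_r$ such that, for all $i,j,k$,

$$
\underline w_{ijk}:=\sum_r\pi_r\underline o_{ijkr\ell}\ \le\ w_{ijk}\ \le\ \sum_r\pi_r\bar o_{ijkr\ell}=:\bar w_{ijk}.\tag{14}
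$$

**Theorem 2.** *Let Assumptions 1 and 2 and property (14) hold. Suppose that symmetric matrices $W$ and $M_{ijk\ell}\ge0$ satisfy*

$$
\sum_{i,j,k}\Big[\underline o_{ijkr\ell}(\Psi_{ijk}+W)+(\bar o_{ijkr\ell}-\underline o_{ijkr\ell})M_{ijk\ell}\Big]-W<0\quad\forall r,\ell,\tag{15}
$$

$$
\Psi_{ijk}+W<M_{ijk\ell}\quad\forall i,j,k,\ell.\tag{16}
$$

*Then the conclusions of Theorem 1 hold for system (5) with*

$$
v=\zeta(n)^{-1}\eta(n)Y(m)p.\tag{17}
$$

*If all the $\zeta_j$ are equal, this is controller (4) with $K_j=\zeta_j^{-1}\eta_j$.*

**Proof.** Since $\sum w_{ijk}=1$, (14), (16) and $M_{ijk\ell}\ge0$ give

$$
\begin{aligned}
\sum w_{ijk}\Psi_{ijk}&=\sum w_{ijk}(\Psi_{ijk}+W)-W\\
&\le\sum\Big[\underline w_{ijk}(\Psi_{ijk}+W)+(\bar w_{ijk}-\underline w_{ijk})M_{ijk\ell}\Big]-W.
\end{aligned}
$$

The right side is a convex combination of the matrices in (15), so $\sum w_{ijk}\Psi_{ijk}<0$. Its diagonal blocks show that $\zeta(n)$ is invertible and that $\mu<\lambda$.

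Now average (9) with $a,b$ defined as before and with $s=v$. The last line vanishes because $\zeta(n)v=\eta(n)Y(m)p$. This gives (10), and the rest of the proof of Theorem 1 applies unchanged. $\square$

The bounding step above is that of [2], also used in [1]. Controllers that invert an averaged matrix, as (17) does, go back to Guerra and Vermeiren [9].

**Remark 2.** Conditions (15) and (16) are those of [1, Theorem 2]. That statement omits $M_{ijk\ell}\ge0$, which its proof uses, and it allows unequal $\zeta_j$ with controller (4). Example 4 shows that each of these makes the statement false.

**Remark 3.** For $\kappa\ge2$, the matrix $\tilde\varrho$ has a nontrivial kernel. The diagonal block $-c\tilde\varrho^T\Omega\tilde\varrho$ is then singular, so the strict inequalities of [1] cannot hold. The proof of Theorem 1 does not exploit this. For every $\kappa$, it also works when $\Psi_{ijk}\le0$ and the $\zeta_j$ are invertible, a condition to which this obstruction does not apply. It then gives (6), and (7) with $\le$ in place of $<$.

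**Remark 4.** Inequalities (10) and (11) hold on every sample path. They therefore give a restricted result even for held gains and gain-dependent weights. Replace Assumption 1 by the bound $(\xi_t-\bar\xi)^2\le(g-1)\sigma^2$ for some $g\in[1,1/\lambda)$. The Cauchy–Schwarz inequality gives $|\tilde x(t+1)|_P^2\le g(|a|_P^2+|b|_P^2)$. Thus (13) holds pathwise for $V=g^{-1}|\tilde x|_P^2+c\varpi_+$, with rate $\max\{g\lambda,1/\nu\}$ and the same $\gamma$.

## IV. Example Studies

The following examples show that the added hypotheses cannot be dropped. They are not used in the proofs.

Consider a scalar plant with one rule, $\kappa=1$ and $E$ empty. Take

$$
B_u=C_y=\alpha_f=P=F=\gamma=1,\qquad B_d=C_z=0,
$$

$$
\lambda=0.9,\quad\rho=0.05,\quad\theta=\delta=0.1,\quad\Omega=2/c,\quad x(0)=1,\quad\varpi(0)=0.
$$

Unless stated otherwise, $\mu=1/2$, $\nu=2$ and $\zeta_j=1$. For $\zeta_j=1$, maximizing (9) over $a,b,s$ shows that $\Psi_{1j1}<0$ whenever $\mu<0.8$ and

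$$
\big(Ax+\bar\xi K_j(x-\varepsilon)\big)^2+(\sigma^2+0.05)K_j^2(x-\varepsilon)^2<0.8x^2+2\varepsilon^2\tag{18}
$$

for all $(x,\varepsilon)\ne0$. Write $\omega=\varpi/\Omega$.

**Example 1 (held gain).** Let $A=1$ and $K=-1$. At each release, draw an independent gain uniformly from $\{0,1\}$ and hold it until the next release. The left side of (18) is at most $0.6(x^2+\varepsilon^2)$, so the matrix inequality holds.

With probability $1/2$, the first gain is zero. In that event $x\equiv1$, $\varepsilon\equiv0$, and no further release occurs. Hence $\mathbb E\,x(t)^2\ge1/2$ for all $t$.

**Example 2 (gain-dependent weights).** Let $A=K_1=1/2$ and $K_2=-1/2$. Draw $\xi_t$ independently and uniformly from $\{-1,1\}$ at every step. The left side of (18) is at most $0.775x^2+0.525\varepsilon^2$, so both matrix inequalities hold.

Let the weights be functions of the received signal $\xi_ty(\tau(t))$, with $n_1(1)=n_2(-1)=1$. By induction, $u\equiv1/2$ and $x\equiv1$.

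**Example 3 (small $\nu$).** Let $A=1$, $K=-1$, $\xi_t\equiv1$ and $\mu=\nu=0.01$. The left side of (18) is at most $0.1x^2+1.1\varepsilon^2$, so the matrix inequality holds.

Suppose that a release occurs at $t$ with $|x(t)|=1$ and $\omega(t)\in[-1,0]$, as it does at $t=0$. Then $x(t+1)=0$ and $\omega(t+1)\in[0.04,0.05]$. There is no release at $t+1$, since $100\,\omega(t+1)-1>0$. Hence $x(t+2)=-x(t)$ and $\omega(t+2)\in[-1,0]$. There is a release at $t+2$, since $100\,\omega(t+2)+0.05-4<0$. The state therefore repeats the values $1,0,-1,0$ forever.

**Example 4 (the MFD conditions).** Let $A=1$ and $\xi_t\equiv1$. Take two controller rules with

$$
n_j\equiv\underline o=\bar o=\tfrac12,\qquad\eta_1=\eta_2=-1,\qquad\zeta_{1,2}=1\pm1/\sqrt2.
$$

The mean of the two matrices $\Psi_{1j1}$ is the matrix for $\zeta=1$ and $K=-1$. It is negative definite by the bound in Example 3. Thus (15) and (16) hold with $W=0$ and $M_{1j1\ell}$ a large multiple of $I$.

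Controller (4), however, has gain $-2$. By induction, $|x|=1$, $0\le\omega\le0.1$, and every step is a release, since $\omega/2+0.05-4<0$. Hence $x(t)=(-1)^t$.

Finally, suppose that $M_{ijk\ell}\ge0$ is not required and that there are $N\ge2$ triples $(i,j,k)$. Take $\underline o=0$, $\bar o=1$, $W=-hI$ and $M_{ijk\ell}=\Psi_{ijk}+W+I$. Then (16) holds, and (15) becomes

$$
\sum_{i,j,k}(\Psi_{ijk}+I)<(N-1)hI.
$$

This holds for large $h$ whatever the plant, including the unstabilizable plant $A=2$, $B_u=0$.

## V. Conclusions

Under the conditional-moment assumption and $\nu>1$, the main design theorem of [1] follows from identity (9) and inequality (11). The slack variables multiply the equation that defines the control, so they vanish along trajectories. Giving $\varpi_+$ the weight $1/\nu+\delta$ in the Lyapunov function cancels the triggering term. The corrected MFD theorem follows from the same identity. Design conditions for a general fading gain held between releases would have to differ from those of [1], as Example 1 shows.
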